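# Minimax Rates for Escaping Saddle Points of Nonsmooth Distortion Riskmetrics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many trajectories are needed to find an $\epsilon$-second-order stationary point ($\epsilon$-SOSP) of a distortion riskmetric (DRM) in a finite-horizon Markov decision process (MDP). Pachal, Maniyar and Prashanth showed that $O(\epsilon^{-3.5})$ suffice when the distortion has three bounded derivatives, a condition that excludes conditional value at risk (CVaR). We determine the minimax rate for piecewise twice differentiable distortions. Let $\omega$ be a modulus of continuity for the second derivative of the distortion and for the return density near the quantiles at its kinks. With $n$ trajectories, the optimal stationarity error is $n^{-1/6}+\omega(n^{-1/2})$, up to logarithms in the first term. For Hölder exponent $\alpha$, the sample complexity is therefore $\tilde\Theta(\epsilon^{-3}+\epsilon^{-1/\alpha})$, with a phase transition at $\alpha=1/3$. Our lower bounds apply to every algorithm, even one that knows the policy class and sees whole trajectories. Our algorithm does not need to know $\omega$, and it runs in polynomial time for CVaR.

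## 1 Introduction

Risk-sensitive reinforcement learning replaces the expected return by another functional of the return distribution. DRMs are the functionals obtained by passing tail probabilities through a distortion function $h$. They are generally nonconcave in the policy parameter, so a small gradient may only indicate a saddle point.

Pachal, Maniyar and Prashanth [1] gave the first second-order guarantee for this problem. Their cubic-regularized policy Newton method finds an $\epsilon$-SOSP from $O(\epsilon^{-3.5})$ trajectories, provided $h'$, $h''$ and $h'''$ are bounded. Several of their examples have kinks and fall outside this result: CVaR, range value at risk (RVaR), mean-median deviation and Gini shortfall. We determine how far the rate can be improved and what it costs to weaken the smoothness.

**Table 1.** Trajectories needed for an $\epsilon$-SOSP. Here $0<\alpha\le1$.

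| Work | Objective | Upper bound | Lower bound with observed trajectories |
|---|---|---|---|
| [3] | Mean | $O(\epsilon^{-3.5})$ | none |
| [4] | Mean | $\tilde O(\epsilon^{-3})$ | none |
| [1] | DRM, $h'''$ bounded | $O(\epsilon^{-3.5})$ | none |
| This paper | DRM, $h''$ $\alpha$-Hölder | $\tilde O(\epsilon^{-3})+O(\epsilon^{-1/\alpha})$ | $\tilde\Omega(\epsilon^{-3})+\Omega(\epsilon^{-1/\alpha})$ |
| This paper | Kinked DRM, density $\alpha$-Hölder | $\tilde O(\epsilon^{-3})+O(\epsilon^{-1/\alpha})$ | $\tilde\Omega(\epsilon^{-3})+\Omega(\epsilon^{-1/\alpha})$ |

**Our contributions.** First, we show that escaping saddle points has a statistical cost of its own. A small gradient can be reached with $\tilde O(\epsilon^{-3})$ trajectories for every $\alpha$, but an $\epsilon$-SOSP needs $\Omega(\epsilon^{-1/\alpha})$. This holds for CVaR and for every other piecewise smooth distortion with a kink.

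Second, we show that this cost is paid only once. Our algorithm does almost all of its travelling with estimates that may be too coarse to determine the Hessian. It then draws a single large batch.

Third, we prove that $\tilde\Omega(\epsilon^{-3})$ trajectories are necessary for every nonzero piecewise smooth distortion, including the mean.

Thus the optimal exponent under the assumptions of [1] is $3$. In the Hölder scale, this exponent survives exactly down to distortions with $7/3$ derivatives. For CVaR, it survives exactly down to $1/3$-Hölder densities.

**Related work.** Gradient methods for distorted objectives appear in [2, 5, 6]. Risk-neutral policy Newton methods are analyzed in [3, 4]. Oracle bounds for stochastic SOSPs with Lipschitz Hessians are given in [7, 8], and [10] proves hardness for deterministic algorithms when only the gradient is Lipschitz.

The closest lower bound is that of Paczolay et al. [9]. They prove $\Omega(\epsilon^{-3})$ for first-order stationarity in a model that hides states and actions and lets rewards depend on the parameter. They note that it does not cover ordinary MDP interaction. Our bounds concern SOSPs and do cover it.

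We borrow several ideas. The recursive estimator follows SPIDER [11], with short steps to control importance weights as in [12]. Keeping an outer function exact while expanding the inner one is the principle of composite methods [13, 14]. The kink term in our Hessian formula is a likelihood-ratio analogue of the second derivative of expected shortfall [15]. The hidden ridge in one lower bound is inspired by [16] and by the chain constructions of [7, 17].

## 2 Problem formulation

Consider an MDP with finite state and action spaces and horizon $T$. Rewards may be random, with laws that do not depend on the policy. Policies $\pi_\theta$ are indexed by $\theta\in\mathbb R^d$. After an affine change of units, the discounted return $R$ lies in $[0,1]$. Let $S_\theta(x)=\mathbb P_\theta(R>x)$. For a distortion $h$ with $h(0)=0$, the objective to be maximized is

$$\rho(\theta)=\int_0^1h(S_\theta(x))\,dx .$$

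An algorithm knows $h$ and the policy class. It runs episodes adaptively, observes all states, actions and rewards, and outputs $\bar\theta$. In our lower bounds it may choose arbitrary actions and use unlimited computation.

**Definition 1.** The stationarity error of $\bar\theta$ is

$$\mathrm{Err}=\max\Big\{\sqrt{\mathbb E\|\nabla\rho(\bar\theta)\|},\ \mathbb E\,\lambda_{\max}(\nabla^2\rho(\bar\theta))\Big\}.$$

The output is an $\epsilon$-SOSP if $\mathrm{Err}\le\sqrt\epsilon$.

This is the criterion of [1], with its normalizing constant set to one.

## 3 DRM policy Hessian theorem with kinks

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(1)=1$. Concavity gives

$$\min\{1,s\}\,\omega(t)\le\omega(st)\le\max\{1,s\}\,\omega(t).\tag{1}$$

In particular, $\omega(t)\ge t$ on $[0,1]$. Fix a modulus $\omega$ and a constant $M\ge1$.

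**(A1)** The gradient and Hessian of $\log\pi_\theta(a|s)$ have norm at most $M$, and the Hessian is $M$-Lipschitz in $\theta$.

**(A2)** The distortion is continuous and has $K\ge0$ breakpoints $0<a_1<\dots<a_K<1$. On each closed piece it is $C^2$, with $|h'|,|h''|\le M$ and $|h''(s)-h''(t)|\le M\omega(|s-t|)$.

**(A3)** For every $\theta$ and $k$, there is $q_k=q_k(\theta)\in[1/M,1-1/M]$ with $S_\theta(q_k)=a_k$. On $[q_k-1/M,q_k+1/M]$, the return has a density $f_\theta$ with $1/M\le f_\theta\le M$ and $|f_\theta(x)-f_\theta(y)|\le M\omega(|x-y|)$.

Assumption (A3) is empty when $K=0$. The setting of [1] is the case $K=0$, $\omega(t)=t$. Upper-tail CVaR is $h(t)=\min\{t/a,1\}$, with $K=1$.

We call $h$ *piecewise smooth* if it is continuous and $C^\infty$ on each closed piece. A *kink* is a breakpoint with $c_k:=h'(a_k+)-h'(a_k-)\ne0$. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ depend only on $M,T,K$.

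Write $J_\theta=\nabla_\theta S_\theta$ and $H_\theta=\nabla^2_\theta S_\theta$.

**Theorem 1 (Gradient and Hessian).** Under (A1)–(A3), $\rho$ is twice differentiable, with $\nabla\rho=\int_0^1h'(S_\theta)J_\theta\,dx$ and

$$\nabla^2\rho=\int_0^1\big[h'(S_\theta)H_\theta+h''(S_\theta)J_\theta J_\theta^\top\big]dx+\sum_{k=1}^Kc_k\frac{J_\theta(q_k)J_\theta(q_k)^\top}{f_\theta(q_k)}.\tag{2}$$

Both have norm at most $C$.

*Proof.* See Appendix A. The case $K=0$ is the formula of [1, 2]. ∎

The Hessian evaluates $h''$ at tail probabilities and $f_\theta$ at quantiles. From $n$ trajectories, these arguments can be located only to within about $n^{-1/2}$. This is the source of the term $\omega(n^{-1/2})$.

## 4 Estimation of the return distribution and its derivatives

For a trajectory drawn from $\pi_\theta$, let

$$W_v=\prod_{t<T}\frac{\pi_{\theta+v}(A_t|S_t)}{\pi_\theta(A_t|S_t)},\qquad\text{so that}\qquad S_{\theta+v}(x)=\mathbb E_\theta[\mathbf 1\{R>x\}W_v].$$

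We maintain a triple $(D_0,D_1,D_2)=(\hat S,\hat J,\hat H)$ of step functions. It is *$\eta$-accurate at $\theta$* if its entries are within $\eta$ of $S_\theta,J_\theta,H_\theta$, uniformly in $x$.

**Fresh estimation.** Given $b$ trajectories from $\pi_\theta$, set

$$D_j(x)=\frac1b\sum_{i=1}^b\mathbf 1\{R_i>x\}\nabla^jW^i_0,\qquad j=0,1,2,\tag{3}$$

where derivatives are taken in $v$.

**Recursive estimation.** To move the triple from $\theta$ to $\theta+v$, draw $b$ new trajectories from $\pi_\theta$ and set

$$D_j(x)\leftarrow D_j(x)+\frac1b\sum_{i=1}^b\mathbf 1\{R_i>x\}\big(\nabla^jW^i_v-\nabla^jW^i_0\big).\tag{4}$$

**The local model.** We expand the return distribution and keep $h$ exact:

$$\hat S_v=\hat S+\hat J^\top v+\tfrac12v^\top\hat Hv,\qquad m(v)=\int_0^1\big[h(\hat S_v)-h(\hat S)\big]dx .$$

Here $h$ is extended to $\mathbb R$ by holding $h''$ constant beyond each endpoint.

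Fix a smooth even probability density $\varphi$ that is positive exactly on $(-1,1)$, and put $\varphi_\delta(t)=\varphi(t/\delta)/\delta$. Let $m_\delta$ be the same model with $h_\delta=h*\varphi_\delta$ in place of $h$.

## 5 A two-phase policy algorithm

Given a budget parameter $n$, put

$$r=n^{-1/6},\qquad\delta=r^3=n^{-1/2},\qquad\Lambda=\sqrt{\log(2nd)} .$$

Let $A$ be a sufficiently large constant depending on $M,T,K$. Start from any $\theta$.

**Phase 1.** For $i=0,1,\dots,\lceil r^{-3}\rceil$:

1. If $\lfloor1/r\rfloor$ divides $i$, compute the triple by (3) with $b=\lceil r^{-4}\rceil$.
2. Find $v$ that maximizes $m$ over $\|v\|\le r$ to within $A\Lambda r^3$.
3. If $m(v)\le A\Lambda r^3$, leave the loop.
4. Otherwise apply (4) with $b=\lceil r^{-3}\rceil$, and set $\theta\leftarrow\theta+v$.

**Phase 2.** Compute the triple by (3) with $b=n$. Let $\Phi(v)=m_\delta(v)-20A\Lambda r\|v\|^2$. Find $v$ with

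$$\|v\|\le r,\qquad\|\nabla\Phi(v)\|\le r^2,\qquad\nabla^2\Phi(v)\preceq rI,\tag{5}$$

taking $v=0$ if there is none. Output $\bar\theta=\theta+v$.

The algorithm uses $O(r^{-2}r^{-4}+r^{-3}r^{-3}+n)=O(n)$ trajectories. It does not use $\omega$.

## 6 Main results

We begin with three error bounds. They assume (A1)–(A3) and $\Lambda r\le c$ for a small constant $c$.

**Lemma 1.** There is an event $\mathcal G$ of probability at least $1-C/n$ on which the following hold. Every triple in Phase 1 is $C\Lambda r^2$-accurate at the current iterate. The triple in Phase 2 is $C\Lambda\delta$-accurate. The empirical law $\hat{\mathbb P}$ of the Phase 2 returns satisfies, for every interval $B=(x,y]$,

$$|\hat{\mathbb P}(B)-\mathbb P_\theta(B)|\le C\Lambda\sqrt{\mathbb P_\theta(B)/n}+C\Lambda^2/n.\tag{6}$$

**Lemma 2 (Model values).** If the triple is $C\Lambda r^2$-accurate at $\theta$, then

$$m(v)=\rho(\theta+v)-\rho(\theta)+O(\Lambda r^3)\qquad\text{for all }\|v\|\le r.$$

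**Lemma 3 (Model derivatives).** In Phase 2, let $Z=1+\sqrt n\,\|\hat S-S_\theta\|_\infty$. On $\mathcal G$, for all $\|v\|\le r$,

$$\|\nabla m_\delta(v)-\nabla\rho(\theta+v)\|\le Cr^2,\qquad\|\nabla^2m_\delta(v)-\nabla^2\rho(\theta+v)\|\le CZ^3\big(\Lambda r+\omega(\delta)\big).$$

*Proofs.* See Appendix B. ∎

Lemma 2 does not involve $\omega$, whereas a quadratic expansion of $\rho$ has remainder $O(r^2\omega(r))$. This is why roughness costs nothing in Phase 1.

**Theorem 2 (Convergence to an SOSP).** Under (A1)–(A3), the output satisfies

$$\mathbb E\|\nabla\rho(\bar\theta)\|\le C\Lambda^2n^{-1/3},\qquad\mathbb E\big[\lambda_{\max}(\nabla^2\rho(\bar\theta))_+\big]\le C\big(\Lambda n^{-1/6}+\omega(n^{-1/2})\big).$$

Suppose also that $|h'''|\le M$ on each piece. Then, for fixed $K$ and on $\mathcal G$, the algorithm can be run with $\mathrm{poly}(n,d)$ arithmetic operations and evaluations of $\log\pi_\theta$, $h$, $h_\delta$ and their derivatives.

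*Proof.* See Appendix C. ∎

Both terms are necessary. In the next two theorems, $M,c,C$ are suitable positive constants independent of $n$.

**Theorem 3 (The cost of curvature).** Fix $\omega$. Let $n$ be large, with $\omega(n^{-1/2})\ge n^{-1/5}$. In each case below, there are three one-step MDPs with four actions and a common policy class with $d=2$, satisfying (A1)–(A3). Every algorithm using $n$ trajectories has $\mathrm{Err}\ge c\,\omega(n^{-1/2})$ on one of them.

- **(a)** $h$ is any fixed piecewise smooth distortion with a kink.
- **(b)** $h$ is a suitable increasing concave distortion with $K=0$, depending on $n$, and rewards lie in $\{0,\frac12,1\}$.

*Proof.* See Appendix D. ∎

**Theorem 4 (The cost of travel).** Fix a piecewise smooth $h\not\equiv0$, and let $n$ be large. There is a finite family of one-step MDPs with a common policy class with $d=O(\log n)$, satisfying (A1)–(A3) for every $\omega$. Every algorithm using $n$ trajectories has $\mathrm{Err}\ge cn^{-1/6}(\log n)^{-C}$ on one of them. If $K=0$, rewards can be taken in $\{0,1\}$.

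*Proof.* See Appendix E. ∎

**Corollary 1 (Minimax rate).** Fix $T$, $\omega$ and a sufficiently large $M$. Either fix $h$ as in Theorem 3(a), or let $h$ range over distortions with $K=0$. Let $\mathrm{Err}^*(n)$ be the minimax error with $n$ trajectories over problems that satisfy (A1)–(A3) and have $d\le n$. For large $n$,

$$c\Big(\frac{n^{-1/6}}{(\log n)^{C}}+\omega(n^{-1/2})\Big)\le\mathrm{Err}^*(n)\le C\Big(n^{-1/6}\sqrt{\log n}+\omega(n^{-1/2})\Big).$$

*Proof.* For the upper bound, run the algorithm with parameter $\lfloor n/C\rfloor$ and use (1). For the lower bound, pad the one-step MDPs with zero rewards. If $\omega(n^{-1/2})<n^{-1/5}$, Theorem 4 covers both terms. Otherwise, combine Theorems 3 and 4. ∎

For $\omega(t)=t^\alpha$, this gives the last two rows of Table 1. When $\alpha<1/3$, the complexity is $\Theta(\epsilon^{-1/\alpha})$ with no logarithmic gap. The bound $O(\epsilon^{-3.5})$ of [1] is attainable if and only if $\alpha\ge2/7$.

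## 7 Conclusions

The cost of second-order stationarity for a DRM is the sum of a travel cost and a one-time curvature cost. The travel cost is $\tilde\Theta(\epsilon^{-3})$. The curvature cost dominates below Hölder exponent $1/3$, and it can be arbitrarily large under continuity alone.

We have not optimized the logarithms or the dependence on $T$. We also leave open whether the optimal rate can be reached in polynomial time when $h''$ itself is rough.

## Organization of the appendices

Appendix A proves the Hessian formula. Appendices B and C prove the upper bound. Appendices D and E prove the lower bounds.

## A Proofs of the claims in Section 3

### A.1 Preliminary bounds

By (A1), on $\|v\|\le1$ the functions $W_v,\nabla W_v,\nabla^2W_v$ are bounded by $C$ and are $C$-Lipschitz. Hence $S_\theta,J_\theta,H_\theta$ are bounded and $C$-Lipschitz in $\theta$, uniformly in $x$. Moreover, for every event $B$,

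$$\mathbb P_{\theta+v}(B)=(1+O(\|v\|))\,\mathbb P_\theta(B),\qquad\|J_\theta(x)-J_\theta(y)\|\le C|S_\theta(x)-S_\theta(y)|.\tag{7}$$

Monotonicity of $S_\theta$ and (A3) give

$$|x-q_k(\theta)|\le M^2|S_\theta(x)-a_k|\qquad(0\le x\le1).\tag{8}$$

Consequently, if $\|u-S_\theta\|_\infty\le\eta\le1$, then

$$\int_0^1|h'(u)-h'(S_\theta)|\,dx\le C\eta,\qquad\int_0^1|h''(u)-h''(S_\theta)|\,dx\le C\omega(\eta).\tag{9}$$

Indeed, by (8), the values $u(x)$ and $S_\theta(x)$ lie in the same piece of $h$ outside a set of length $2KM^2\eta$. At breakpoints we use right derivatives.

### A.2 Proof of Theorem 1

The value $S_\theta(x)$ is a breakpoint for only finitely many $x$. Dominated convergence therefore gives the gradient formula.

By (8), $q_k$ is Lipschitz in $\theta$. By (7) and (A3), $f_\theta(x)$ and $J_\theta(x)$ are jointly continuous near each point $(\theta,q_k(\theta))$. The implicit function theorem gives $\nabla q_k=J_\theta(q_k)/f_\theta(q_k)$.

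Split the gradient integral at the points $q_k$, and extend each piece of $h$ to a $C^2$ function. Leibniz's rule then gives the integral in (2), together with a boundary term $c_kJ_\theta(q_k)\nabla q_k^\top$ at each $q_k$. The norm bounds follow from Section A.1 and $f_\theta\ge1/M$. ∎

## B Proofs of the error bounds

### B.1 Proof of Lemma 1

We use the matrix Azuma inequality [18, Theorem 7.1]. For symmetric $p\times p$ martingale differences with $\|X_i\|\le b_i$, it gives

$$\mathbb P\Big(\Big\|\sum X_i\Big\|\ge t\Big)\le2p\exp\Big(-t^2\Big/8\sum b_i^2\Big).$$

Vectors are covered by symmetric dilation.

Consider an adapted sequence of at most $n$ pairs $(R_i,Y_i)$ with $\|Y_i\|\le b_i$. Suppose each conditional law of $R_i$ is at most $C\nu$, for a fixed probability measure $\nu$. We claim that, with probability $1-O(n^{-4})$,

$$\sup_x\Big\|\sum_i\Big(\mathbf 1\{R_i>x\}Y_i-\mathbb E_{i-1}[\mathbf 1\{R_i>x\}Y_i]\Big)\Big\|\le C\Lambda\Big(\sum b_i^2\Big)^{1/2}.\tag{10}$$

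Choose $O(n^6)$ grid points, including $0$ and $1$, so that each open cell has $\nu$-mass at most $n^{-6}$. Azuma's inequality and a union bound give (10) on the grid. With probability $1-O(n^{-4})$, no open cell contains two returns. Moving $x$ down to the grid then changes the sum by at most $C\max b_i$. This proves (10).

Condition on the past at a refresh in Phase 1. Until the next refresh, the iterates stay within distance $1$ of the refresh point. By (7), we may take $\nu$ to be the return law there. If the loop ends early, pad the sequence with zero increments.

At each iteration, the error of $D_j$ has the form (10). It has $\lceil r^{-4}\rceil$ terms from (3) and $O(r^{-4})$ terms from (4), each of size $O(r^4)$. The error is therefore $O(\Lambda r^2)$. In Phase 2, (10) gives $O(\Lambda\delta)$.

For (6), apply Bernstein's inequality to all intervals with endpoints on the grid. Moving the endpoints to the grid changes both measures by $O(1/n)$. A union bound over the $O(\sqrt n)$ iterations completes the proof. ∎

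### B.2 Proof of Lemma 2

Let $e=\hat S-S_\theta$. Taylor's theorem gives $\hat S_v=S_{\theta+v}+e+O(\Lambda r^3)$, uniformly in $x$. The function $h$ is Lipschitz on $[-1,2]$. So, up to $O(\Lambda r^3)$, the model error equals

$$\int_0^1\!\!\int_0^1\big[h'(S_{\theta+sv}+e)-h'(S_{\theta+sv})\big]J_{\theta+sv}^\top v\,dx\,ds .$$

By (9), this is $O(r\|e\|_\infty)=O(\Lambda r^3)$. ∎

### B.3 Proof of Lemma 3

Write $u=\hat S_v$, and let $S,J,H,f$ denote the true quantities at $\theta+v$. On $\mathcal G$ we have $Z\le C\Lambda$. Taylor's theorem, with $r^3=\delta$ and $\Lambda r\le1$, gives

$$\|u-S\|_\infty\le CZ\delta,\qquad\|\nabla_vu-J\|_\infty\le Cr^2,\qquad\|\hat H-H\|_\infty\le Cr.\tag{11}$$

The model derivatives are $\nabla m_\delta=\int h_\delta'(u)\nabla_vu\,dx$ and

$$\nabla^2m_\delta=\int\Big[h_\delta'(u)\hat H+\Big((h''*\varphi_\delta)(u)+\sum_kc_k\varphi_\delta(u-a_k)\Big)\nabla_vu\,\nabla_vu^\top\Big]dx,$$

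where $h''$ is the piecewise second derivative.

Apply (9) to $u-s\delta$ and average over $s$ with density $\varphi$. With (11), this proves the gradient bound. It also shows that the terms without $c_k$ match the integral in (2) to within $C(r+Z\omega(\delta))$.

Now fix a breakpoint $a$, with $S(q)=a$. Let $\ell(x)=u(q)-f(q)(x-q)$. By (8) and (11), both $\varphi_\delta(u-a)$ and $\varphi_\delta(\ell-a)$ vanish outside

$$X=[q-CZ\delta,\ q+CZ\delta].$$

This interval lies inside the window of (A3), and $\int\varphi_\delta(\ell-a)\,dx=1/f(q)$.

Take $x\in X$ with $x>q$, and put $B=(q,x]$. The case $x<q$ is symmetric. Each trajectory has weight $(1+O(r))/n$ in $u$, so

$$u(q)-u(x)=(1+O(r))\,\hat{\mathbb P}(B).$$

We have $\mathbb P_{\theta+v}(B)\le CZ\delta$. Hence (6) and (7) give

$$|u(q)-u(x)-\mathbb P_{\theta+v}(B)|\le C\big(rZ\delta+\Lambda\sqrt Z\,\delta^{3/2}+\Lambda^2\delta^2\big)\le CZ\delta\Lambda r .$$

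By (A3) and (1), $\mathbb P_{\theta+v}(B)=f(q)(x-q)+O(Z^2\delta\,\omega(\delta))$. Thus $|u-\ell|\le CZ^2\delta(\Lambda r+\omega(\delta))$ on $X$. Since $\varphi_\delta$ is $C\delta^{-2}$-Lipschitz,

$$\Big|\int\varphi_\delta(u-a)\,dx-\frac1{f(q)}\Big|\le CZ^3(\Lambda r+\omega(\delta)).$$

Finally, (7) and (11) give $\|\nabla_vu(x)-J(q)\|\le Cr^2$ on $X$. Replacing $\nabla_vu$ by $J(q)$ in the kink term therefore costs $O(Zr^2)$. Comparison with (2) finishes the proof. ∎

## C Proof of Theorem 2

**Stationarity.** If $\Lambda r>c$, the bounds follow from Theorem 1. Otherwise, work on $\mathcal G$.

By Lemma 2 and the choice of $A$, each accepted step increases $\rho$ by at least $2Mr^3$. Since $|\rho|\le M$, at most $r^{-3}$ steps are accepted, so Phase 1 ends at step 3. At that point,

$$\rho(\theta+v)-\rho(\theta)\le3A\Lambda r^3\qquad\text{for all }\|v\|\le r.$$

Lemma 2 also applies in Phase 2, and $|m_\delta-m|\le C\delta=Cr^3$. Hence $m_\delta\le4A\Lambda r^3$ on the ball. It follows that

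$$\Phi(v)<0=\Phi(0)\qquad\text{for }r/2\le\|v\|\le r.\tag{12}$$

So $\Phi$ has an interior maximizer, and (5) is feasible. By Lemma 3, any solution of (5) gives

$$\|\nabla\rho(\bar\theta)\|\le C\Lambda r^2,\qquad\lambda_{\max}(\nabla^2\rho(\bar\theta))\le CZ^3(\Lambda r+\omega(\delta)).$$

The Dvoretzky–Kiefer–Wolfowitz inequality [19] gives $\mathbb P(Z>1+t)\le2e^{-2t^2}$, so $\mathbb EZ^3\le C$. By Theorem 1, the complement of $\mathcal G$ contributes $O(1/n)$ to each expectation.

**Computation in Phase 1.** Choose $C_1$ so that $|\hat S_v-\hat S|\le C_1r$ on the ball. Let $X_k=\{x:|\hat S(x)-a_k|\le C_1r\}$, removing overlaps. Outside these sets, Taylor expansion of $h$ makes the integrand of $m$ quadratic in $v$, up to $O(r^3)$.

By (8), $X_k$ has length $O(r)$. If it is nonempty, pick $x_k\in X_k$. By (7), $\hat S_v-\hat S=\hat J(x_k)^\top v+O(r^2)$ on $X_k$. Therefore

$$m(v)=Q(v)+\sum_k\Psi_k\big(\hat J(x_k)^\top v\big)+O(r^3),$$

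where $Q$ is an explicit quadratic and $\Psi_k(y)=\int_{X_k}[h(\hat S+y)-h(\hat S)]\,dx$. These functions are $C$-Lipschitz on the relevant ranges, and all integrals are finite sums.

Let $V$ be the span of the vectors $\hat J(x_k)$. Enumerate the $O(r^{-2K})$ points $p$ with $\|p\|\le r$ in an orthogonal grid of mesh $r^3$ in $V$. For each one, maximize $Q(p+w)$ over $w\perp V$ with $\|w\|^2\le r^2-\|p\|^2$. Maximizing a quadratic over a ball to accuracy $r^3$ takes polynomial time [20].

Rounding the $V$-component of an optimizer toward zero keeps it feasible and loses $O(r^3)$. So the best candidate solves step 2.

**Computation in Phase 2.** The second and third derivatives of $\Phi$ are $O(n)$ on the ball. Start at $v=0$. If the gradient test in (5) fails, move a distance $r^2/(Cn)$ along the gradient. If the Hessian test fails, move $r/(Cn)$ along a top eigenvector, signed to have nonnegative inner product with the gradient.

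Each move gains at least $1/\mathrm{poly}(n)$. By (12), the iterates stay in $\|v\|<r/2$. Hence (5) holds after polynomially many moves. ∎

## D Proof of Theorem 3

Constants here may depend on the fixed distortion. Put $\Delta=c_0n^{-1/2}$ for a small constant $c_0$, and $\gamma=\omega(\Delta)$. By (1), $\gamma\ge c_0\,\omega(n^{-1/2})$. Thus $\Delta=o(\gamma^2)$, and also $\gamma\to0$.

By (1) again, a function of size $O(\gamma)$ with Lipschitz constant $O(\gamma/\Delta)$ has modulus $O(\omega)$. This verifies the continuity assumptions for the oscillating functions below.

### D.1 Reward laws

We construct laws $\nu_{\xi,\zeta}$ that are affine in $(\xi,\zeta)\in[-2s_0,2s_0]^2$, for a small constant $s_0$. Their DRM has the form $U(\xi)+V(\zeta)$, where, uniformly,

$$U'=U_0'+O(\Delta),\qquad U''(\xi)=U_0''(\xi)+c_*\gamma\cos(\xi/\Delta)+o(\gamma).\tag{13}$$

Here $U_0$ and $V$ are smooth and independent of $n$, $V'$ does not vanish, and $c_*\ne0$.

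*Case (a).* Let $a_k$ be a kink and $q_0=1-a_k$. Use the survival function

$$1-x+\psi_1(x)\Big[\xi+\gamma\Delta\sin\frac{x-q_0}{\Delta}\Big]+\zeta\psi_2(x).$$

The smooth bumps $\psi_1,\psi_2\ge0$ have small disjoint supports in $(0,1)$. We take $\psi_1=1$ near $q_0$. We place $\psi_2$ where $1-x$ is interior to a piece of $h$ and $h'(1-x)\ne0$.

For small $s_0$ and large $n$, the density lies in $[\frac12,\frac32]$ and (A3) holds. Disjointness of the supports gives the form $U+V$. Let $U_0$ be the function $U$ with $\gamma=0$. It is smooth, as is seen by splitting its integral at $q_0+\xi$.

The quantile $q$ at the kink satisfies $q-q_0=\xi+O(\gamma\Delta)$. The density there is $f(q)=1-\gamma\cos(\xi/\Delta)+O(\gamma^2)$. As in Theorem 1,

$$U'=\int h'(S)\psi_1\,dx,\qquad U''=\int h''(S)\psi_1^2\,dx+\frac{c_k}{f(q)} .$$

By (9) with the Lipschitz modulus, both integrals differ from their values at $\gamma=0$ by $O(\gamma\Delta)$. This proves (13) with $c_*=c_k$.

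*Case (b).* Let $\psi$ be a smooth bump supported in $(\frac12,\frac56)$ and equal to one near $\frac23$. Set

$$h(t)=2t-t^2-\gamma\Delta^2\psi(t)\cos\frac{t-2/3}{\Delta}.$$

For large $n$, this function is increasing and concave and satisfies (A2). Let $R\in\{0,\frac12,1\}$, with $\mathbb P(R\ge\frac12)=\frac23+\xi$ and $\mathbb P(R=1)=\frac13+\zeta$. The DRM is $\frac12h(\frac23+\xi)+\frac12h(\frac13+\zeta)$, so (13) holds with $c_*=\frac12$.

In both cases the densities or masses are bounded below. Hence $\mathrm{KL}(\nu_{\xi,\zeta}\|\nu_{\xi',\zeta})\le C(\xi-\xi')^2$.

### D.2 Three MDPs

For $\theta\in\mathbb R$ and a small constant $s>0$, let $\xi(\theta)=s\sin\theta$. Define $\zeta(\theta)$ by

$$U_0(\xi(\theta))+V(\zeta(\theta))=U_0(0)+V(0)-s\sin^4\theta .$$

Choose $s$ so that $|\xi|,|\zeta|\le s_0/2$.

An action is a pair of signs $(b_1,b_2)$. The policy draws them independently, with means $\xi(\theta)/s_0$ and $\zeta(\theta)/s_0$. It is smooth, periodic and independent of $n$, so (A1) holds. We add an unused second parameter, which ensures $\lambda_{\max}\ge0$ everywhere.

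The MDPs are indexed by $\phi\in\{0,2\pi\Delta/3,4\pi\Delta/3\}$. In MDP $\phi$, the reward has law $\nu_{s_0b_1+\phi,\,s_0b_2}$. Since the family is affine,

$$\rho_\phi(\theta)=\text{const}+U(\xi(\theta)+\phi)-U_0(\xi(\theta))-s\sin^4\theta .$$

By (13), uniformly in $\theta$,

$$\rho_\phi'=-4s\sin^3\theta\cos\theta+O(\Delta),$$

$$\rho_\phi''=c_*\gamma s^2\cos^2\theta\,\cos\frac{\xi(\theta)+\phi}{\Delta}+4s\sin^4\theta-12s\sin^2\theta\cos^2\theta+o(\gamma).$$

For each $\theta$, choose $\phi(\theta)$ among the three values so that $c_*\cos((\xi(\theta)+\phi)/\Delta)\ge|c_*|/2$.

Suppose $|\rho'_{\phi(\theta)}(\theta)|\le\gamma^2$. Then $|\sin^3\theta\cos\theta|=O(\gamma^2)$, which leaves two cases:

- If $\cos\theta=o(1)$, the second derivative is at least $3s$.
- Otherwise $\sin^2\theta=O(\gamma^{4/3})=o(\gamma)$, and the second derivative is at least $c\gamma$.

Thus, in MDP $\phi(\theta)$, the point $\theta$ has gradient norm above $\gamma^2$ or curvature at least $c\gamma$.

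By the chain rule, the KL divergence between the transcripts in any two of the MDPs is at most $Cn\Delta^2=Cc_0^2$. For small $c_0$, Pinsker's inequality bounds their total variation distance by $1/12$.

In MDP $0$, some value $\phi^*$ equals $\phi(\bar\theta)$ with probability at least $1/3$. The same event has probability at least $1/4$ in MDP $\phi^*$. There, either $\mathbb E\|\nabla\rho\|\ge\gamma^2/8$ or $\mathbb E\lambda_{\max}\ge c\gamma/8$. ∎

## E Proof of Theorem 4

We build a ridge that passes through about $N$ gates. The key to each gate is revealed through a reward bias smaller than $1/N$, and only when a neighbouring gate is open. Put

$$N=\lceil(4n)^{1/3}\rceil,\quad L=\lceil20\log N\rceil,\quad\beta=L^{-2},\quad\tau=L^{-4},\quad\eta=\frac1{NL^5}.$$

All estimates below are for large $N$.

### E.1 The ridge

The variables are $t\in[1,N+2]$ and $x\in[-3,3]^{4L}$. Each coordinate $\xi$ has an *inner interval* $[\xi^-,\xi^+]$. This is $[3,N]$ for $t$ and $[-1,1]$ for the entries of $x$.

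Split $x$ into four blocks of length $L$. Level $j$ uses block $j\bmod4$, whose entries we write as $x_{j,i}$.

For $4\le j\le N+3$, let $z_j\in\{\pm1\}^L$ be a hidden key. With $\sigma(y)=1/(1+e^{-y})$, define a gate and a guide by

$$Q_j=\prod_{i=1}^L\sigma(Lz_{j,i}x_{j,i}),\qquad U_j=\frac1L\sum_{i=1}^L\Big(\frac12+\frac{z_{j,i}x_{j,i}}8\Big).$$

For $j\le3$, set $Q_j=1$ and $U_j=0$. Let $E_j=Q_jU_{j+1}+Q_{j+1}U_j$.

For $1\le j\le N+2$, let $w_j(t)$ be proportional to $1/\cosh(L(t-j))$, with sum one. Then $|w_j'|\le2Lw_j$. Define

$$G(t,x)=-t+\sum_jw_j(t)\big[2tQ_j+\beta(E_{j-1}+E_j)\big].\tag{14}$$

**Lemma 4.** Let $t\in[2,N+1]$ and $k=\lfloor t\rfloor$. Suppose every coordinate satisfies

$$\partial_\xi G>\tau\ \Rightarrow\ \xi>\xi^+,\qquad\partial_\xi G<-\tau\ \Rightarrow\ \xi<\xi^-.\tag{15}$$

Then $k\ge N$, and $\operatorname{sign}(x_{k,i})=z_{k,i}$ for every $i$.

*Proof.* For $j\notin\{k,k+1\}$ we have $w_j\le2e^{-L/2}\le2N^{-10}$. Together these terms contribute at most $1/N$ to any first partial derivative of $G$.

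The two remaining terms involve only levels $k-1,\dots,k+2$, which use distinct blocks. They are nondecreasing in each $z_{j,i}x_{j,i}$ for these levels.

*One gate is partly open.* Suppose $tw_jQ_j\le L^{-2}$ for both $j\in\{k,k+1\}$. Then $\partial_tG=-1+O(1/L)$, so (15) gives $t<3$. But then $Q_k=Q_{k+1}=1$, a contradiction. So fix $j\in\{k,k+1\}$ with $tw_jQ_j>L^{-2}$.

*That gate is at least half open.* This is clear if $j\le3$. Otherwise, put $\sigma_i=\sigma(Lz_{j,i}x_{j,i})$. Then

$$z_{j,i}\,\partial_{x_{j,i}}G\ge2tw_jQ_jL(1-\sigma_i)-\frac1N\ge\frac{2(1-\sigma_i)}L-\frac1N .$$

If the left side exceeds $\tau$, then (15) gives $z_{j,i}x_{j,i}>1$, so $1-\sigma_i\le e^{-L}$. If it does not, then $1-\sigma_i\le L^{-3}$. Hence $Q_j\ge1-L^{-2}\ge\frac12$.

*Both gates are almost fully open.* Let $j'$ be the other index in $\{k,k+1\}$. If $j'\ge4$, the term $\beta(w_k+w_{k+1})Q_jU_{j'}$ gives

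$$z_{j',i}\,\partial_{x_{j',i}}G\ge\frac{\beta}{32L}-\frac1N>\tau .$$

Thus $z_{j',i}x_{j',i}>1$ for all $i$. In every case, $Q_{j'}\ge1-Le^{-L}$. Exchanging $j$ and $j'$ gives the same conclusions for $j$.

Finally, $\sum_jw_j'=0$ implies $2t\sum_jw_j'Q_j=-2t\sum_jw_j'(1-Q_j)=O(1/N)$. Therefore $\partial_tG=1+O(1/L)$, and (15) gives $t>N$. The claim about signs was shown in the preceding step. ∎

### E.2 Extension to all parameters

For each coordinate, take the periodic triangle wave with slopes $\pm1$ and range $[\xi^--2,\xi^++2]$. Let $\chi$ be its convolution with $\varphi$, and put $\xi=\chi(\vartheta_\xi)$ with $\vartheta_\xi\in\mathbb R$.

Write $e_\xi$ for the distance from $\xi$ to its inner interval. Then $e_\xi>1$ exactly when $\vartheta_\xi$ is at distance less than $1$ from a corner of the wave. Otherwise, $|\chi'|=1$. Define

$$F=\eta G-\beta\sum_\xi e_\xi^4 .$$

**Lemma 5.** If $\|\nabla_\vartheta F\|\le\eta\tau$ and $\lambda_{\max}(\nabla_\vartheta^2F)<\varphi(0)\beta$, then the hypotheses of Lemma 4 hold.

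*Proof.* The first two derivatives of $\eta G$ in any coordinate $\xi$ are $O(\eta NL^2)$, hence at most $\beta$ in absolute value.

Suppose $\xi>\xi^++1$. Then $\partial_\xi F\le-3\beta$ and $|\partial_\xi^2F|\le49\beta$. The gradient bound forces $\chi'=o(1)$. So $\vartheta_\xi$ is within $o(1)$ of an upper corner, and $\chi''\le-\varphi(0)$. Therefore

$$\partial^2_{\vartheta_\xi}F=\chi''\,\partial_\xi F+(\chi')^2\,\partial_\xi^2F\ge\varphi(0)\beta,$$

a contradiction. The case $\xi<\xi^--1$ is symmetric.

Hence every coordinate has $e_\xi\le1$ and $|\chi'|=1$, so $|\partial_\xi F|\le\eta\tau$. The derivative of $e_\xi^4$ is positive only above $\xi^+$ and negative only below $\xi^-$. This gives (15). ∎

### E.3 Realization as an MDP

An action is a tuple $(I,y,y',b_1,b_2)$. The policy draws all its entries independently, as follows.

- The level $I$ equals $j$ with probability $w_j(t)$.
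- The strings $y,y'\in\{\pm1\}^{4L}$ have $\mathbb P(y_i=1)=\sigma(Lx_i)$ and $\mathbb P(y'_i=1)=\frac12+\frac{x_i}8$.
- The signs $b_1,b_2$ have means $t/(4N)$ and $2\beta\sum_\xi e_\xi^4$. Both means lie in $[0,\frac12]$.

Obtain a function $g$ of the action from (14) by these substitutions:

- Replace $w_j(t)$ by $\mathbf 1\{I=j\}$, and the other occurrences of $t$ by $4Nb_1$.
- For $j\ge4$, replace $Q_j$ by the indicator that block $j\bmod4$ of $y$ equals $z_j$.
- For $j\ge4$, replace $U_j$ by the fraction of entries on which that block of $y'$ agrees with $z_j$.

Put $\mu=\eta g-b_2/2$. Then $|\mu|\le1$, and independence gives $\mathbb E\mu=F$.

The policy does not depend on the keys. Its log-probability is a sum of $O(L)$ terms. The first three $\vartheta$-derivatives of each term are bounded by a fixed power of $L$, uniformly in $N$. Thus the rescaling $\vartheta=\theta/L^{C_0}$ gives (A1) for a large constant $C_0$. We again add an unused parameter, so $d=4L+2$ and $\lambda_{\max}\ge0$.

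The reward has law $\nu_\mu$, where $\nu_p$ has survival function $1-x+p\psi(x)$. Here $\psi$ is a small smooth bump, placed where $1-x$ is interior to a piece of $h$ and $h'(1-x)\ne0$. It has the sign of $h'$ there. If $K=0$, we may instead use Bernoulli laws whose means vary affinely in a short closed subinterval of $(0,1)$ on which $h'\ne0$.

In either case, (A3) holds and $\mathrm{KL}(\nu_p\|\nu_{p'})\le C(p-p')^2$. Moreover, $\rho=\Gamma(F)$ for a fixed smooth function $\Gamma$ with $\Gamma'\ge c>0$ on $[-1,1]$. Hence

$$\nabla\rho=\Gamma'\nabla F,\qquad\nabla^2\rho=\Gamma'\nabla^2F+\Gamma''\nabla F\nabla F^\top .$$

For a large constant $C_2$, Lemmas 4 and 5 therefore apply at every $\theta$ with

$$\|\nabla\rho(\theta)\|\le N^{-1}L^{-C_2},\qquad\lambda_{\max}(\nabla^2\rho(\theta))\le L^{-C_2}.\tag{16}$$

### E.4 The information bound

Draw the keys independently and uniformly. An action *hits* level $j\ge4$ if $|I-j|\le1$ and block $j\bmod4$ of $y$ equals $z_j$.

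Regard the output as action number $n+1$, with $I=\lfloor t\rfloor$ and $y=\operatorname{sign}(x)$. If the output satisfies (16), this action hits a level at least $N$.

Let $n_k$ be the first time a level at least $k$ is hit, with $n_k=\infty$ if there is none. For $4\le k<N$, call $k$ *fast* if

$$n_{k+1}\le\min\{n_k+N^2,\ n+1\}.$$

Fix $k$. Form a modified MDP by deleting from $g$ every product that involves a key $z_j$ with $j>k$. In this MDP, the algorithm's actions are independent of those keys. Each action can hit at most three levels. So $k$ is fast with probability at most $3(n+1)2^{-L}=o(1)$.

Now fix the keys. Stop both experiments at time $\min\{n_{k+1},n_k+N^2,n+1\}$, after the action and before its reward. The stopped transcript determines whether $k$ is fast.

Before time $n_k$, all deleted products vanish, because each contains a gate of level at least $k$. From then until the stopping time, only the product coming from $\beta Q_kU_{k+1}$ can be nonzero. So at most $N^2$ observed rewards have different laws, and their parameters differ by at most $\eta\beta$.

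The KL divergence between the stopped transcripts is thus at most $CN^2\eta^2\beta^2=o(1)$. Apply Pinsker's inequality and average over the keys. In the original MDP, $k$ is fast with probability $o(1)$, uniformly in $k$.

If $n_N\le n+1$, at most $n/N^2\le N/4$ of the increments $n_{k+1}-n_k$ exceed $N^2$. At least $N/2$ levels are then fast. By Markov's inequality, this has probability $o(1)$.

Hence, for some choice of keys, the output violates (16) with probability at least $1/2$. For these keys, either $\mathbb E\|\nabla\rho\|\ge N^{-1}L^{-C_2}/4$ or $\mathbb E\lambda_{\max}\ge L^{-C_2}/4$. In both cases, $\mathrm{Err}\ge cn^{-1/6}(\log n)^{-C}$. ∎
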